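# The Exact Trade-off among Steps, Samples, and Batch Size When Schedulers Accelerate Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Changing the batch size and the learning rate together is a popular way to shorten training with mini-batch stochastic gradient descent (SGD). For smooth convex empirical losses with bounded gradient variance, this paper determines what predetermined schedulers can achieve, with no upper limit on the learning rate. We find, up to subpolynomial factors, the attainable combinations of three resources: the number of steps, the number of samples, and the largest batch size. The boundary is given by one explicit, strictly convex curve. We also show that a nondecreasing batch size has the same sample exponent as a constant one. In contrast, a batch size that repeatedly rises and falls saves a polynomial factor in samples, with the same number of steps and the same largest batch size.

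## 1 Introduction

Mini-batch SGD has two controls, the batch size $b_t$ and the learning rate $\eta_t$. Increasing the batch size reduces the number of updates in practice (Smith et al., 2018). Umeda and Iiduka (2025) proposed increasing both, and proved a bound that decays geometrically in the number of increases. Their analysis requires $\eta_t<2/L$, where $L$ is the smoothness constant. Its bias term $1/\sum_t\eta_t$ therefore cannot decay faster than $1/T$ in the number of steps $T$.

On convex losses, learning rates above $2/L$ do change the order of convergence. Let $1/\kappa$ be the target relative accuracy. Without noise, the silver scheduler (Altschuler and Parrilo, 2025) reduces the number of steps from order $\kappa$ to order $\kappa^r$, where
$$r:=\log 2/\log(1+\sqrt2)=0.7864\ldots$$
This exponent is optimal (Ye and Liu, 2026; Jeong and Hong, 2026).

Long steps, however, amplify noise. Bai and Zhou (2026) determined the resulting cost when every step has the same variance bound, as with a constant batch size. The remaining question is what can be gained by designing $b_t$ and $\eta_t$ together.

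**Contribution:** Let $N$ be the total number of samples and $B$ the largest batch size. Let $N_\star$ be the statistical sample size, and let $b_{\rm c}=N_\star/\kappa$ be the critical batch size (Section 2). For $v>0$ and $m\in(0,1]$, we prove that
$$T\le\kappa^{1-v+o(1)},\qquad B\le b_{\rm c}\,\kappa^{m+o(1)},\qquad N\le N_\star\,\kappa^{s+o(1)}$$
can hold simultaneously **if and only if**
$$v\le(1-r)m\quad\text{and}\quad s\ge m\,\nu\!\left(1-\frac vm\right),$$
where $\nu$ is the explicit function of Section 3.1. The table gives the price of dividing the number of steps by $\kappa^v$.

| Batch size ($\eta_t$ is arbitrary) | Optimal sample exponent $s$ |
|---|---|
| **Case (i)** Constant (Bai and Zhou, 2026) | $\frac{r}{1-r}v\approx3.68v$ |
| **Case (ii)** Nondecreasing (Theorem 3.4) | $\frac{r}{1-r}v\approx3.68v$ |
| **Case (iii)** At most $b_{\rm c}\kappa^m$ (Theorem 3.3) | $m\,\nu(1-v/m)$ |
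| **Case (iv)** Unrestricted (Theorem 3.3) | $\nu(1-v)$ |

**(i), (ii) Using a constant or nondecreasing batch size.** All four schedulers of Umeda and Iiduka have nondecreasing batch sizes. No such scheduler improves on the constant-batch exponent, whatever learning rates it uses.

**(iii) Using any batch size below a cap.** The smallest cap that permits the speedup is $m=v/(1-r)$, the batch size needed in Case (i). Even under this cap, the optimal exponent is $\frac{2r-1}{1-r}v\approx2.68v$. Varying the batch size thus saves a factor $\kappa^v$ in samples without a larger batch.

**(iv) Using any batch size.** The exponent is $\nu(1-v)$ for both the loss and the full gradient norm. In particular, reaching the silver step count takes $N_\star\kappa^{2r-1+o(1)}$ samples.

## 2 Mini-batch SGD for Convex Empirical Risk Minimization

### 2.1 Empirical Risk Minimization

Let $f=\frac1n\sum_{i=1}^nf_i$ on $\mathbb R^d$, where each $f_i$ has a Lipschitz gradient and is bounded below. The numbers $n$ and $d$ are arbitrary. Fix $L,R,\sigma>0$.

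**Assumption 2.1.**

(A1) $f$ is convex and $L$-smooth. It has a minimizer $\theta^\star$ with value $f^\star$, and $\|\theta_0-\theta^\star\|\le R$.

(A2) $\frac1n\sum_i\|\nabla f_i(\theta)-\nabla f(\theta)\|^2\le\sigma^2$ for all $\theta$.

(A3) The indices $\xi_{t,i}$ below are independent and uniform on $\{1,\dots,n\}$.

### 2.2 Mini-batch SGD

A *scheduler* is a deterministic list $(\eta_t,b_t)_{t=0}^{T-1}$ of positive reals $\eta_t$ and positive integers $b_t$. It may depend on $L,R,\sigma$ and $\kappa$. The algorithm is
$$\theta_{t+1}=\theta_t-\frac{\eta_t}{b_t}\sum_{i=1}^{b_t}\nabla f_{\xi_{t,i}}(\theta_t).$$
A scheduler *meets* (F) or (G) if the corresponding inequality holds on every problem satisfying Assumption 2.1:
$$\text{(F)}\quad\mathbb E[f(\theta_T)-f^\star]\le\frac{LR^2}\kappa,\qquad\qquad\text{(G)}\quad\mathbb E\|\nabla f(\theta_T)\|\le\frac{LR}\kappa .$$
Put
$$N=\sum_tb_t,\qquad B=\max_tb_t,\qquad N_\star=\Big(\frac{\sigma\kappa}{LR}\Big)^2,\qquad b_{\rm c}=\frac{N_\star}\kappa .$$
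When $b_{\rm c}\ge1$, the classical analysis with short steps uses $O(\kappa)$ steps and $O(N_\star)$ samples for the loss (Dekel et al., 2012).

Our theorems rest on three lemmas, proved in Appendices A.1–A.3. The first bounds the error for recursively built learning rates.

A *block* is a list of steps with a *size* and with a *weight* $a_t$ for each step. The empty block has size 1. Given blocks of sizes $A_1,A_2$, let $A>0$ solve
$$A=A_1+A_2+A_1A_2/A .$$
Their *join* has size $A$ and consists of, in order:

- the first block, with its weights multiplied by $A_1/A$;
- one step $1+A_1A_2/A$, with weight $A_1/A+1/A_2$;
- the second block, with its weights unchanged.

**Lemma 2.1.** *Let $(L\eta_t)$ be a block of size $A$, and let the $b_t$ be arbitrary. Then*
$$\max\Big\{\mathbb E\|\nabla f(\theta_T)\|^2,\ \frac{2L}A\mathbb E[f(\theta_T)-f^\star]\Big\}\le\frac{L^2R^2}{A^2}+\sigma^2\sum_t\frac{a_t^2}{b_t}.$$

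The join comes from Grimmer, Shu and Wang (2024) and Zhang and Jiang (2024). For equal batch sizes, the same recursion for the noise appears in Bai and Zhou (2026, Theorem 3.4).

The second lemma is a lower bound of the same form for every scheduler. Put $h_t=L\eta_t/2$, and fix $\gamma\in(1,2]$ and $\lambda\ge K\ge1$. *Checkpoints from $t$* are indices $t\le t_1<\dots<t_k<T$, with $k\ge0$ and all $h_{t_j}\ge K$. Removing them splits $h_t,\dots,h_{T-1}$ into $k+1$ possibly empty gaps with sums $S_0,\dots,S_k$. Define
$$F_t=\min_{\text{checkpoints from }t}\ (\lambda+S_k)\prod_{j=1}^k\frac{\gamma(K+S_{j-1})}{h_{t_j}}\qquad(0\le t\le T).\tag{1}$$

**Lemma 2.2.** *For each $\gamma\in(1,2]$ there is $K\ge1$ with the following property. For every $\lambda\ge K$ and every scheduler, some problem satisfying Assumption 2.1 has*
$$\mathbb E\|\nabla f(\theta_T)\|\ge\frac Z{11},\qquad\mathbb E[f(\theta_T)-f^\star]\ge\frac{\lambda Z^2}{22L},$$
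*where*
$$Z^2=\frac{L^2R^2}{4F_0^2}+\sigma^2\sum_t\frac{a_t^2}{b_t},\qquad a_t:=\frac{h_t}{F_{t+1}}.$$

The third lemma is the main new tool. It shows that a small bias forces many large weights.

**Lemma 2.3.** *Let $0<q\le p\le1$ and $\gamma\ge1$ satisfy*
$$1-\beta^q\le\Big(\frac{1-\beta}{1+\gamma\beta}\Big)^p\qquad(0<\beta<1).\tag{2}$$
*Let $F_0,\dots,F_k>0$ and $u_0,\dots,u_k\ge0$ be any numbers such that*
$$u_j(F_i-F_j)\le\sum_{t=i}^{j-1}u_t(F_t+\gamma F_{t+1})\qquad(0\le i<j\le k).\tag{3}$$
*Then $u_k^pF_0^q\le\sum_{t=0}^ku_t^pF_t^q$.*

The idea is that (3) defines a polyhedron in $u$, and the sum is concave in $u$. At a vertex, the sequence splits into shorter sequences of the same kind. Arbitrary schedulers are thereby reduced to recursive ones.

## 3 Convergence Analysis of Mini-batch SGD

### 3.1 The Exponent Curve

In a join, the fractions $\alpha=A_1/A$ and $\beta=A_2/A$ satisfy $\alpha+\beta+\alpha\beta=1$. Writing $\alpha=e^{-x}$ and $\beta=e^{-y}$ turns this into $\sinh x\,\sinh y=1$. For $x>0$, define $y$ in this way, and let $w\in(0,1)$ solve
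$$\frac{w\log w}{(1-w)\log(1-w)}=\frac{x\coth x}{y\coth y}.\tag{4}$$
Put $x_0=\log(1+\sqrt2)$ and
$$p(x)=\frac{-\log w}x,\qquad q(x)=\frac{-\log(1-w)}y,\qquad z(x)=\frac{wx}{wx+(1-w)y}.$$
The curve is
$$\boxed{\ \tau=zp+(1-z)q,\qquad\nu(\tau)=2(\tau-z)\qquad(x\ge x_0).\ }\tag{5}$$

**Lemma 3.1** (proved in Appendix A.4). *Equation (4) has a unique solution, which is smooth in $x$. Moreover:*

(a) *On $[x_0,\infty)$, $p$ and $z$ strictly increase and $q$ strictly decreases. The triple $(p,q,z)$ starts at $(r,r,\frac12)$ and tends to $(1,\frac12,1)$.*

(b) *If $x\ge x_0$, $\alpha,\beta\in(0,1)$ and $\alpha+\beta+\alpha\beta=1$, then $\alpha^{p(x)}+\beta^{q(x)}\ge1$. Equality holds at $\alpha=e^{-x}$.*

(c) *For $\zeta<1$, the function $\zeta p+(1-\zeta)q$ has a unique maximizer $x(\zeta)$ on $[x_0,\infty)$. It is given by $z(x(\zeta))=\max\{\zeta,\frac12\}$.*

(d) *Formula (5) defines a continuous, decreasing, strictly convex function $\nu$ on $[r,1)$, with $\nu(r)=2r-1$ and $\nu(1^-)=0$.*

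### 3.2 Arbitrary Batch Size and Arbitrary Learning Rate Scheduler

Lemmas 2.2 and 2.3 give the following theorem (Appendix A.5).

**Theorem 3.1** (Lower bound for every scheduler). *Let $x\ge x_0$, $\frac12\le q<q(x)$ and $q\le p\le p(x)$. There are $c,\kappa_0>0$, depending only on $x,p,q$, such that every scheduler meeting (F) or (G) with $\kappa\ge\kappa_0$ satisfies*
$$T^{1-(p-q)}\Big(\frac N{N_\star}\Big)^{(p-q)/2}\min\Big\{1,\frac B{N_\star}\Big\}^{1-p}\ \ge\ c\,\kappa^q .$$

### 3.3 Recursive Batch Size and Recursive Learning Rate Scheduler

The matching scheduler repeats one block of size about $\kappa^m$. Its batch sizes are proportional to the weights $a_t$, truncated at a cap. The block is not self-similar: each of its parts is split in a ratio that depends on how sensitive the output is to noise in that part. Appendix A.6 gives the construction and proves the following theorem.

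**Theorem 3.2** (Upper bound). *Fix $\tau\in[r,1)$, $m\in(0,1]$ and $\delta>0$. For all sufficiently large $\kappa$ and all $L,R,\sigma$ with $b_{\rm c}\ge1$, some scheduler meets (F) with*
$$T\le\kappa^{1-m(1-\tau)+\delta},\qquad B\le b_{\rm c}\kappa^{m+\delta},\qquad N\le N_\star\kappa^{m\nu(\tau)+\delta}.$$
*If $m=1$, it can be chosen to meet (G) as well.*

Call $(v,m,s)$ *attainable* if, for every $\delta>0$, all sufficiently large $\kappa$, and all $L,R,\sigma$ with $b_{\rm c}\ge1$, some scheduler meets (F) with $T\le\kappa^{1-v+\delta}$, $B\le b_{\rm c}\kappa^{m+\delta}$ and $N\le N_\star\kappa^{s+\delta}$.

**Theorem 3.3** (Exact trade-off). *Let $v>0$ and $m\in(0,1]$. Then $(v,m,s)$ is attainable if and only if*
$$v\le(1-r)m\quad\text{and}\quad s\ge m\,\nu(1-v/m).$$
*Without a restriction on $B$, the conditions are those for $m=1$, and they are the same for (G) as for (F).*

*Proof.* Sufficiency is Theorem 3.2 with $\tau=1-v/m$.

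For necessity, take logarithms in Theorem 3.1, and let $\kappa\to\infty$ and $\delta\to0$. With $\vartheta=p-q$, this gives
$$\vartheta s/2\ge(1-\vartheta)v-(1-p)m .$$
If $B$ is unrestricted, the same holds with $m=1$. Letting $p=q\uparrow r$ gives $v\le(1-r)m$.

If $v<(1-r)m$, choose $x>x_0$ with $\tau(x)=1-v/m$. Take $p=p(x)$ and let $q\uparrow q(x)$. Since $\tau=q+\vartheta z$ in the limit, the right side becomes $m\vartheta(\tau-z)$. Hence $s\ge m\nu(\tau)$.

The case $v=(1-r)m$ follows by continuity of $\nu$, because decreasing $v$ preserves attainability. ∎

### 3.4 Nondecreasing Batch Size and Arbitrary Learning Rate Scheduler

The savings in Theorem 3.3 require the batch size to decrease at times (Appendix A.5).

**Theorem 3.4.** *Let $0<v\le1-r$. Among schedulers with $b_0\le b_1\le\dots\le b_{T-1}$ and no restriction on $B$, the smallest attainable $s$ is $\frac r{1-r}v$. It is attained by a constant batch size. The lower bound also holds for (G).*

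### 3.5 Comparisons with Existing Results

Replacing $\sigma^2$ by $\sigma^2/b$ in Bai and Zhou (2026) shows that a constant batch size $b$ needs
$$T=\Theta\big(\kappa^r+\kappa^r(N_\star/b)^{1-r}+N_\star/b\big)$$
steps for (F). Their result is sharp up to constants. It corresponds to the section $N=TB$ of our region. Their lower bound rests on the noise that each step injects and on a count of long steps. For varying batch sizes, one must also follow the amplification of that noise by all later steps, which is the role of Lemma 2.3. Our use of a threshold on the weights in Appendix A.5 follows their use of a threshold on the steps.

The checkpoint chains in Lemma 2.2 are due to Ma and Chen (2026), Jung, Cho and Yun (2026), and, with $\gamma$ close to 1, Ye and Liu (2026). We include a short variant of Ye and Liu's construction for completeness. Sending the noise of each step into its own subspace follows Grimmer and Shen (2026). The case $p=q$ of Theorem 3.1 recovers the known optimality of $r$.

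The preprint *The Sample Cost of Long Gradient Steps* (2027) concerns the same topic. Its full text was not available to us, so we make no comparison with its results.

Momentum avoids the trade-off: for the loss, it achieves $O(\sqrt\kappa)$ steps with $O(N_\star)$ samples (Lan, 2012). By Theorem 3.3, no scheduler gives plain SGD a polynomial speedup at that sample cost.

## 4 Numerical Values

The table evaluates (4) and (5). With $T=\kappa^\tau$ steps and no cap on the batch size, the last two rows give the optimal exponent of $N/N_\star$.

| $e^{-x}$ | $\sqrt2-1$ | 0.3 | 0.2 | 0.1 | 0.01 | 0.001 |
|---|---|---|---|---|---|---|
| $\tau$ | 0.786 | 0.788 | 0.793 | 0.805 | 0.853 | 0.888 |
| Arbitrary $b_t$ | 0.573 | 0.526 | 0.481 | 0.423 | 0.297 | 0.224 |
| Nondecreasing $b_t$ | 0.786 | 0.781 | 0.764 | 0.719 | 0.542 | 0.412 |

The curve has a vertical tangent at $\tau=r$. Stopping slightly short of the silver step count therefore saves many samples.

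## 5 Conclusion

Joint scheduling accelerates mini-batch SGD on smooth convex losses, and Theorem 3.3 gives the exact price in samples and batch size. Attaining that price requires a non-monotone batch size.

The results are sharp in their exponents, not in constants or logarithms. They concern the last iterate of deterministic schedulers in unrestricted dimension. Our hard problems have a convex $L$-smooth average, but their individual losses are nonconvex and have larger smoothness constants. The trade-off for additive noise, or for individually convex $L$-smooth losses, is not settled here.

## A Appendix

Auxiliary symbols are local to each subsection unless a formula is cited.

### A.1 Proof of Lemma 2.1

Rescale so that $L=1$. Put $\theta^+=\theta-\nabla f(\theta)$ and $\phi(\theta)=f(\theta)-\frac12\|\nabla f(\theta)\|^2\ge f^\star$. The standard inequality
$$f(\bar\theta)\ge f(\theta)+\langle\nabla f(\theta),\bar\theta-\theta\rangle+\tfrac12\|\nabla f(\theta)-\nabla f(\bar\theta)\|^2$$
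can be rewritten as
$$\phi(\bar\theta)\ge\phi(\theta)+\langle\nabla f(\theta),\bar\theta^+-\theta^+\rangle.\tag{6}$$
Define
$$\mathcal L_A(\theta,\bar\theta)=2A(\phi(\theta)-\phi(\bar\theta))+\|\theta^+-\bar\theta^+\|^2+A^2\|\nabla f(\theta)\|^2 .$$
We prove by induction on the block that, for all $\theta_0$ and $\bar\theta$,
$$\mathbb E\,\mathcal L_A(\theta_T,\bar\theta)\le\|\theta_0-\bar\theta^+\|^2+A^2\sigma^2V,\qquad V:=\sum_ta_t^2/b_t.\tag{7}$$
The lemma follows with $\bar\theta=\theta^\star$, since $A\ge1$ and $\phi\ge f^\star$. For the empty block, (7) is (6).

For a join, condition on the endpoint $\theta'$ of the first block. Put $g=\nabla f(\theta')$ and $k=A_1A_2/A$. Let $V'$ be the part of $V$ due to the middle step and the second block.

The middle step has some batch size $b$ and has weight $(1+k)/A_2$. It lands at $\theta'^+-kg$ plus centered noise of second moment at most $(1+k)^2\sigma^2/b$. The hypothesis for the second block therefore gives, for every $\bar\theta$,
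$$\mathbb E\,\mathcal L_{A_2}(\theta_T,\bar\theta)\le\|\theta'^+-kg-\bar\theta^+\|^2+A_2^2\sigma^2V'.\tag{8}$$
Write
$$\Delta=\mathbb E\phi(\theta_T)-\phi(\theta'),\qquad D=\mathbb E\|\theta_T^+-\theta'^+\|^2,\qquad G=\mathbb E\|\nabla f(\theta_T)\|^2-\sigma^2V' .$$
Taking $\bar\theta=\theta'$ in (8) gives
$$2A_2\Delta+D+A_2^2G\le k^2\|g\|^2 .$$
Next, average (8) over an independent copy $\bar\theta$ of $\theta_T$. The $\phi$ terms cancel, and we drop the squared distance on the left. By (6),
$$A_2^2G\le\mathbb E\|\theta_T^+-\theta'^++kg\|^2\le D+2k\Delta+k^2\|g\|^2 .$$
Adding these two inequalities yields $(A_2-k)\Delta+A_2^2G\le k^2\|g\|^2$. Multiply by $A^2/A_2^2-1=2(A_1+k)/(A_2-k)$ to get
$$2(A_1+k)\Delta+(A^2-A_2^2)G\le(A_1^2-k^2)\|g\|^2.\tag{9}$$
By (6), we also have
$$\|\theta'^+-kg-\bar\theta^+\|^2\le\|\theta'^+-\bar\theta^+\|^2-2k(\phi(\theta')-\phi(\bar\theta))+k^2\|g\|^2 .$$
Inserting this in (8) and adding (9) gives
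$$\mathbb E\,\mathcal L_A(\theta_T,\bar\theta)\le\mathcal L_{A_1}(\theta',\bar\theta)+A^2\sigma^2V' .$$
Now average over $\theta'$ and use the hypothesis for the first block. Its weights were multiplied by $A_1/A$, so (7) follows. ∎

### A.2 Proof of Lemma 2.2

Rescale so that $L=2$ and $R=1$. Then $h_t=\eta_t$. Choose $\epsilon\in(0,1)$ with $(1+\epsilon)/(1-\epsilon)^2\le\gamma$.

**A planar function.** Let
$$\mathcal E=\{(X,Y):X^2+(1+\epsilon)Y^2\le1\},\qquad\mathcal S=\{(X,Y):0\le\epsilon Y\le X\},\qquad\mathcal K=\mathcal E\cap\mathcal S .$$
The function $\psi(P)=\max_{g\in\mathcal K}\{\langle g,P\rangle-\frac12\|g\|^2\}$ is nonnegative, convex and 1-smooth. Its gradient is the projection onto $\mathcal K$. It has two properties.

(P1) If $Y\ge0$ and $X+Y/\epsilon\le0$, then $\psi$ and $\nabla\psi$ vanish. Indeed, $\langle g,P\rangle\le0$ for all $g\in\mathcal K$.

(P2) If $Y\le0$, then $\nabla\psi=(\min\{1,\max\{X,0\}\},0)$. This point lies in $\mathcal K$ and is the projection onto the larger set $[0,1]\times[0,\infty)$.

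The projection of $(X,Y)\in\mathcal S$ onto $\mathcal E$ is $\big(\frac X{1+\mu},\frac Y{1+(1+\epsilon)\mu}\big)$ for some $\mu\ge0$. It lies in $\mathcal S$, so it equals $\nabla\psi$. If $X\ge2$, then $\mu\ge1$, so the slope of $\nabla\psi$ is at most $\rho Y/X$, where $\rho=2/(2+\epsilon)<1$.

Consider a gap $h'_0,\dots,h'_{l-1}$ with sum $S$. Put $P_l=(1-\epsilon)(\epsilon,1)\in\mathcal K$. Working backward, choose $P_i=(X_i,Y_i)$ with
$$P_i=P_{i+1}+h'_i\nabla\psi(P_i).$$
Such a point exists by Brouwer's theorem on $P_{i+1}+h_i'\mathcal K$. The points $P_0,\dots,P_l$ form a gradient descent orbit in $\mathcal S$, with $0<X_i\le1+S$.

We claim that $Y_i\le(2/\epsilon)X_i^\rho$. If $X_i<2$, this follows from $P_i\in\mathcal S$. Otherwise $i<l$, and the slope bound gives
$$Y_{i+1}\ge Y_i\big(1-\rho+\rho X_{i+1}/X_i\big)\ge Y_i(X_{i+1}/X_i)^\rho .$$
The claim follows by backward induction. Since $\rho<1$, there is $K\ge1/\epsilon$, depending only on $\epsilon$, such that
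$$X_0+Y_0/\epsilon\le(1+\epsilon)(K+S).\tag{10}$$
One more step of length $h$ from $P_l$ leads to $Y=-(1-\epsilon)(h-1)$.

**A chain.** Fix $t$ and $D_0>0$, and take optimal checkpoints in (1). Let $(X^j,Y^j)$ be the start of the orbit for the gap before $t_j$. Set $c_0=0$ and, for $1\le j\le k$,
$$G_j=\frac{D_{j-1}}{X^j+Y^j/\epsilon},\qquad c_j=G_jY^j,\qquad D_j=(1-\epsilon)(h_{t_j}-1)G_j .$$
Let $G=D_k/(\lambda+S_k)$. By (10) and $h_{t_j}-1\ge(1-\epsilon)h_{t_j}$, we have $G\ge D_0/F_t$.

On coordinates $\theta^{(0)},\dots,\theta^{(k)}$, let $\Psi_t=\psi_1+\dots+\psi_{k+1}$, where
$$\psi_j=G_j^2\,\psi\Big(\frac{\theta^{(j-1)}-c_{j-1}}{G_j}-\frac{Y^j}\epsilon,\ \frac{c_j-\theta^{(j)}}{G_j}\Big)\quad(j\le k),\qquad\psi_{k+1}=G^2\psi\Big(\frac{\theta^{(k)}-c_k}G,0\Big).$$
This function is convex and nonnegative, and it vanishes at the origin by (P1). It is 2-smooth, because terms of equal parity involve disjoint coordinates.

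Run gradient descent with steps $h_t,\dots,h_{T-1}$ from $(D_0,0,\dots,0)$. Suppose that the gap before $t_j$ begins with $\theta^{(j-1)}=c_{j-1}+D_{j-1}$ and all later coordinates zero. The argument of $\psi$ in $\psi_j$ is then $(X^j,Y^j)$.

While this argument stays in $\mathcal S$, we have $\theta^{(j-1)}\ge c_{j-1}$ and $\theta^{(j)}\le c_j$. By (P2), $\psi_{j-1}$ does not move $\theta^{(j-1)}$. By (P1), all terms after $\psi_j$ have zero gradient. So the argument follows the planar orbit, and step $t_j$ gives $\theta^{(j)}=c_j+D_j$. This is the same situation for the next gap.

In the last gap, $\theta^{(k)}-c_k$ decreases at speed $G$ from $D_k$ to $\lambda G$. At the final point, therefore,
$$\|\nabla\Psi_t\|\ge\frac{D_0}{F_t},\qquad\Psi_t\ge\Big(\lambda-\frac12\Big)G^2\ge\frac\lambda2\Big(\frac{D_0}{F_t}\Big)^2.\tag{11}$$

**The empirical loss.** Place $\Psi_0,\dots,\Psi_T$ on orthogonal subspaces. Use $D_0=\frac12$ for $\Psi_0$ and $D_0=h_t\sigma/(2\sqrt{b_t})$ for $\Psi_{t+1}$. With one further coordinate $\chi$, let
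$$f=\sum_{t=0}^T\Psi_t+\frac{\chi^2}{2(1+\sum_th_t)} .$$
Start with $\chi$ and the first coordinate of $\Psi_0$ equal to $\frac12$, and all other coordinates zero. Then (A1) holds with $\theta^\star=0$ and $f^\star=0$.

Under gradient descent, $\chi$ takes strictly decreasing values $\chi_0,\chi_1,\dots$. Choose smooth functions $\varphi_t:\mathbb R\to[0,1]$ with disjoint compact supports and with $\varphi_t=1$ near $\chi_t$.

Index the data by $i\in\prod_t\{1,\dots,2b_t\}$. Let $\zeta_t(i)$ be $\sqrt{b_t}$ if $i_t=1$, $-\sqrt{b_t}$ if $i_t=2$, and $0$ otherwise. Let $\omega_t$ be the first coordinate of $\Psi_{t+1}$, and put
$$f_i=f+\frac\sigma2\sum_{t=0}^{T-1}\zeta_t(i)\,\varphi_t(\chi)\,\varrho\sin(\omega_t/\varrho),$$
where $\varrho>0$ satisfies $\varrho\max_t\|\varphi_t'\|_\infty\le1$. These losses have Lipschitz gradients, are bounded below, and average to $f$. Since $\mathbb E\zeta_t^2=1$ and the supports are disjoint, (A2) holds.

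Along SGD, $\chi$ receives no noise, and the noise at step $t$ acts only on $\omega_t$. Until then, the subspace of $\Psi_{t+1}$ stays at its origin.

With probability $\frac12(1-1/b_t)^{b_t-1}\ge\frac1{2e}$, one sample at step $t$ has $\zeta_t=-\sqrt{b_t}$ and all others have $\zeta_t=0$. On this event $\omega_t$ becomes exactly $h_t\sigma/(2\sqrt{b_t})$, so (11) applies to $\Psi_{t+1}$.

Summing over the subspaces gives $\mathbb Ef(\theta_T)\ge\lambda Z^2/(16e)$. Jensen's inequality, applied to the vector of gradient norms on the subspaces, gives $\mathbb E\|\nabla f(\theta_T)\|\ge Z/(4e)$. Since $4e<11$, the lemma follows. ∎

### A.3 Proof of Lemma 2.3

We use induction on $k$. The claim is trivial if $u_k=0$ or $F_0\le F_k$, so assume otherwise.

For $k=1$, put $\beta=F_1/F_0$. Then (3) and (2) give $u_0^p\ge u_1^p(1-\beta^q)$, which is the claim.

Let $k\ge2$, and fix $u_k$ and all $F_t$. The vectors $(u_0,\dots,u_{k-1})\ge0$ satisfying (3) form a polyhedron in the nonnegative orthant. Each of its points dominates a convex combination of its vertices. The sum $\sum u_t^pF_t^q$ is concave and nondecreasing in these variables, so it suffices to treat a vertex.

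At a vertex, at least $k\ge2$ constraints are tight. Thus either some $u_l$ is zero, or (3) is an equality for some $(i,j)\ne(0,k)$. Write $d_t=u_t(F_t+\gamma F_{t+1})$.

*Case 1: some $u_l$ is zero.* Take the largest such $l$. Then $u_{l+1}>0$, so constraint $(l,l+1)$ gives $F_l\le F_{l+1}$. Delete entry $l$. This removes $d_l=0$ and does not decrease $d_{l-1}$, so (3) still holds. The induction hypothesis gives the claim. If $l=0$, we also use $F_0\le F_1$.

*Case 2: a constraint $(i,j)\ne(0,k)$ is tight.* The induction hypothesis for entries $i,\dots,j$ gives
$$u_j^pF_i^q\le\sum_{t=i}^ju_t^pF_t^q.\tag{12}$$
Replace these entries by the single entry $(u,F)=(u_j,F_i)$. We check that (3) still holds.

The term $d_{i-1}$ is unchanged. If $j<k$, the term belonging to the new entry is
$$u_j(F_i+\gamma F_{j+1})=u_j(F_i-F_j)+d_j=d_i+\dots+d_j .$$
Hence every constraint whose second index is not the new entry is one of the old constraints. The remaining constraints read $u_j(F_l-F_i)\le d_l+\dots+d_{i-1}$ for $l<i$. Each is the old constraint $(l,j)$ minus the equality $(i,j)$.

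The shorter sequence still has first value $F_0$ and last weight $u_k$. Apply the induction hypothesis to it, and then use (12). ∎

### A.4 Proof of Lemma 3.1

Put
$$m_1=\frac{1-w}{-\log w}=\int_0^1w^tdt,\quad m_2=\frac w{-\log(1-w)}=\int_0^1(1-w)^tdt,\quad n_1=\frac{\tanh x}x,\quad n_2=\frac{\tanh y}y .$$
Equation (4) says that $m_2/m_1=n_2/n_1$. Jensen's inequality gives $m_1>\sqrt w$ and $m_2>\sqrt{1-w}$, so $E:=m_1+m_2-1>0$.

The derivative of $\log(m_2/m_1)$ with respect to $\log\frac{1-w}w$ is $E$, and its range is $\mathbb R$. Thus $w$ is unique and smooth in $x$. It equals $\frac12$ at $x_0$ and is smaller for $x>x_0$.

Let primes denote derivatives with respect to $\log\sinh x$. Then $x'=\tanh x$ and $y'=-\tanh y$. Also $\tanh y=1/\cosh x$, so $(\log(n_2/n_1))'=n_1+n_2-1$. Using $m_1n_2=m_2n_1$, we obtain
$$(\log p)'=\frac{n_1-m_1}E,\qquad(\log q)'=\frac{m_2-n_2}E,\qquad\Big(\log\frac z{1-z}\Big)'=\frac{1-(1-E)(n_1+n_2)}E .$$
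Equation (4) is also equivalent to
$$wp\,x'+(1-w)q\,y'=0.\tag{13}$$

**(a)** Let $x\ge x_0$ and $\alpha=e^{-x}$. View $m_1,m_2$ as functions of $w$. Since $\tanh x>1-\alpha$, we have $m_1(\alpha)<n_1$. Since $\operatorname{artanh}\alpha=y/2<\frac12$,
$$-\log(1-\alpha)=\operatorname{artanh}\alpha-\tfrac12\log(1-\alpha^2)>(1+\alpha^2)\operatorname{artanh}\alpha .$$
As $\tanh y=2\alpha/(1+\alpha^2)$, this says that $m_2(\alpha)<n_2$.

The function $m_1$ is increasing and $m_2$ is decreasing. So at the actual $w$, at least one of $m_1<n_1$ and $m_2<n_2$ holds, and by (4) both hold. The symmetry $(x,w)\leftrightarrow(y,1-w)$ extends this to $x<x_0$. Thus $p'>0>q'$ for all $x>0$.

For $z'>0$, we need $(1-E)(n_1+n_2)<1$. There are two cases.

- Suppose $w\le\frac14$. Then
$$E^2>(\sqrt w+\sqrt{1-w}-1)^2=2(1-\sqrt w)(1-\sqrt{1-w})>1-m_2 .$$
Hence $(1-E)(n_1+n_2)=n_2(1-E^2)/m_2<1$.
- Suppose $\frac14\le w\le\frac12$. The function $m_1+m_2$ is concave, symmetric about $\frac12$, and equal to $1.410\ldots$ at $\frac14$. So $1-E<\frac35$. Comparing power series gives $t/\operatorname{artanh}t\le1-t^2/3$ on $(0,1)$. Since $\tanh^2x+\tanh^2y=1$, it follows that $n_1+n_2\le\frac53$.

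The values at $x_0$ are immediate. As $x\to\infty$, we have $w\to0$ and
$$p=\frac{1-w}{\tanh x}\cdot\frac{n_2}{m_2}=1+O(w+e^{-x}).$$
Hence $p\to1$ and $(1-p)x\to0$, so $w\sim e^{-x}$. Since $y\sim2e^{-x}$, we get $q\to\frac12$ and $z\to1$.

**(b)** Fix $p=p(x)\in[r,1)$ and put $Q(\tilde x)=-\log(1-e^{-p\tilde x})/y(\tilde x)$. This function tends to $1$ at $0$ and to $\infty$ at $\infty$, while $Q(x_0)\le r<1$. So it has a minimizer $\tilde x$.

Stationarity at $\tilde x$ is (13), and hence (4), with $w=e^{-p\tilde x}$. Therefore $p(\tilde x)=p$, which forces $\tilde x=x$. Thus $Q\ge q(x)$ everywhere, with equality at $x$. This is (b).

**(c), (d)** Differentiating $e^{-px}+e^{-qy}=1$ and using (13) gives $zp'+(1-z)q'=0$. Hence
$$(\zeta p+(1-\zeta)q)'=(\zeta-z)(p'-q'),$$
which proves (c).

It also follows that $\tau'=(p-q)z'$. So $\tau$ increases from $r$ to $1$, and $d\nu/d\tau=2-2/(p-q)$ increases strictly from $-\infty$ to $-2$. The endpoint values follow from (a). ∎

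### A.5 Proofs of Theorems 3.1 and 3.4

Let $x,p,q$ be as in Theorem 3.1, and put $\vartheta=p-q$. Below, $c$ denotes positive constants depending only on these parameters.

**Choice of constants.** Put $\bar q=q(x)$ and $\gamma=2-q/\bar q\in(1,2)$. Concavity of $t\mapsto1-\beta^t$ gives
$$\frac{1-\beta^q}{1-\beta^{\bar q}}=1-\beta^q\,\frac{1-\beta^{\bar q-q}}{1-\beta^{\bar q}}\le1-(\gamma-1)\beta\le\Big(\frac{1+\beta}{1+\gamma\beta}\Big)^p .$$
Lemma 3.1(b) gives $1-\beta^{\bar q}\le(\frac{1-\beta}{1+\beta})^p$. Multiplying these proves (2).

Take $K$ from Lemma 2.2, and let $\lambda=\kappa/400\ge K$. Either (F) or (G) forces $Z\le LR/(4\lambda)$. Therefore
$$F_0\ge2\lambda,\qquad\sum_ta_t^2/b_t\le10^4/N_\star.\tag{14}$$

**Verification of (3).** Put $u_t=\min\{h_t,K\}/F_t$ for $t<T$, and $u_T=1$. Note that $F_T=\lambda$.

For $i<j$, optimal checkpoints from $j$ may be used from $i$. This increases only $S_0$. The factor containing $S_0$ is at least $K$, and it equals $\lambda$ if $j=T$. Hence
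$$u_j(F_i-F_j)\le h_i+\dots+h_{j-1}.\tag{15}$$

If $h_t<K$, the same argument gives $F_t\le2F_{t+1}$, and $h_t=u_tF_t$. If $h_t\ge K$, using $t$ as a checkpoint gives $F_t\le\gamma KF_{t+1}/h_t$. In both cases,
$$F_t\le2F_{t+1},\qquad h_t\le u_t(F_t+\gamma F_{t+1}).\tag{16}$$
Together, (15) and (16) give (3).

Optimal checkpoints from $t$ either include $t$ or do not. In both cases $F_t\ge\min\{1,K/h_t\}F_{t+1}$. So for $t<T$,
$$u_t\le a_t,\qquad u_t^pF_t^q\le Ka_t^\vartheta.\tag{17}$$
Lemma 2.3 and (14) now give
$$K\sum_ta_t^\vartheta\ge(2^q-1)\lambda^q.\tag{18}$$

**A local version.** Let $t_0$ be the largest index with $F_{t_0}\ge2\lambda$. By (15) and (16), $\sum_{t\ge t_0}h_t\ge\lambda$, and $F_t\le4\lambda$ for all $t\ge t_0$. We claim that for every interval $I\subset\{t_0,\dots,T-1\}$ and every $\mu>0$,
$$K\sum_{t\in I}a_t^\vartheta\ \ge\ \mu^{p-1}\lambda^q\left(\frac{\sum_Ih_t}{1028\lambda}-\mu-\frac{\sum_Ia_t^2}\mu\right).\tag{19}$$

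Call a subinterval of $I$ a *piece* if all its weights satisfy $a_t\le\mu$ and its steps have sum $S\ge1024\mu\lambda$. To the entries $(u_t,F_t)$ of a piece, prepend $(\mu,S/(16\mu))$ and append $(16\mu,4\lambda)$. The new sequence satisfies (3):

- between two original entries, by (15) and (16);
- between the first entry and an original one, because $u_t\le\mu$;
- between an original entry and the last, because the left side is nonpositive;
- between the first and last entries, because the left side is at most $S$, and the right side is at least $S$ by (16).

Lemma 2.3 and (17) give
$$(16\mu)^p\Big(\frac S{16\mu}\Big)^q\le\mu^p\Big(\frac S{16\mu}\Big)^q+(16\mu)^p(4\lambda)^q+K\sum_{\text{piece}}a_t^\vartheta .$$
Since $p,q\ge\frac12$, each of the first two terms on the right is at most a quarter of the left side. Thus $K\sum_{\text{piece}}a_t^\vartheta\ge\mu^p\lambda^q$.

It remains to count disjoint pieces. Put $W=\sum_Ia_t^2$, and note that $h_t\le4\lambda a_t$ on $I$. At most $W/\mu^2$ indices have $a_t>\mu$, and their steps sum to at most $4\lambda W/\mu$. Removing them leaves at most $1+W/\mu^2$ runs.

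Cut each run greedily into pieces with $S\le1028\mu\lambda$, leaving a remainder of sum less than $1024\mu\lambda$. The number of pieces is at least
$$\frac{\sum_Ih_t-1028\lambda(\mu+W/\mu)}{1028\mu\lambda}.$$
This proves (19).

*Proof of Theorem 3.1.* By (14), $\sum_ta_t^2\le10^4B/N_\star$. Put $\mu=4112\cdot10^4B/N_\star$. If $\mu\le1/4112$, apply (19) with $I=\{t_0,\dots,T-1\}$. Otherwise $B/N_\star$ is bounded below by a constant, and we apply (18). In both cases,
$$\sum_ta_t^\vartheta\ge c\,\kappa^q\min\{1,B/N_\star\}^{p-1}.$$
On the other hand, concavity, the Cauchy–Schwarz inequality and (14) give
$$\sum_ta_t^\vartheta\le T^{1-\vartheta}\Big(\sum_ta_t\Big)^\vartheta\le T^{1-\vartheta}\big(10^4N/N_\star\big)^{\vartheta/2}.$$
Combining the two bounds proves the theorem. ∎

*Proof of Theorem 3.4.* Take $x=x_0$ and $\frac12\le p=q<r$. We may assume that $T\le\kappa$, and that $k_0:=\lambda^q/(5K)\ge1$.

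First we show that much of the total step length comes before the last $k_0$ steps. Let $S$ be the sum of $h_t$ over $t\ge t_0$ with $T-t>k_0$. Replace these entries by the single entry $(S/(2\lambda),2\lambda)$, and follow it by the remaining entries with $t_0\le t\le T$. By (15), (16) and $F_{t_0}\ge2\lambda$, this sequence satisfies (3). Lemma 2.3 gives
$$(2\lambda)^q\le S^q+Kk_0+\lambda^q,$$
so $S\ge\lambda/25$.

Put $J=1+\log_2\kappa$. By dyadic decomposition, there is $k\in[k_0,T]$ for which the interval $I=\{t\ge t_0:k<T-t\le2k\}$ has $\sum_Ih_t\ge\lambda/(25J)$. Monotonicity gives $b_t\le N/k$ on $I$. By (14),
$$W:=\sum_Ia_t^2\le\frac{10^4N}{kN_\star}.$$

Let $\epsilon=1/(102800J)$, and define $\mu$ by $\mu^{1-q}=\epsilon k_0/k$. Then $\mu\le\epsilon$, and (19) with $\vartheta=0$ gives
$$2k\ge|I|\ge\frac{5k}\epsilon\Big(3\epsilon-\frac W\mu\Big).$$
Hence $W\ge2\epsilon\mu$. Since $1+1/(1-q)<6$,
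$$N/N_\star\ge c\,\epsilon k\mu\ge c\,J^{-6}(\kappa/T)^{q/(1-q)} .$$
Letting $\kappa\to\infty$ and then $q\uparrow r$ gives $s\ge rv/(1-r)$.

For attainability, take the scheduler of Theorem 3.2 with $\tau=r$ and $m=v/(1-r)$, and raise every batch size to $B$. The error bounds in Appendix A.6 only improve. Then $N=TB$ gives $s=m-v=rv/(1-r)$. ∎

### A.6 Proof of Theorem 3.2

For a block, write $T$ for its number of steps, $U=\sum a_t$ and $W=\sum a_t^2$.

**Proposition A.1.** *Let $x\ge x_0$, $\tau=\tau(x)$, $z=z(x)$ and $\delta\in(0,\frac12)$. There is $C$ such that, for all large $H$, some block with size in $[H,2H]$ has*
$$T\le CH^{\tau+\delta},\qquad U\le CH^{\tau-z+\delta},\qquad W\le CH^\delta .$$

*Proof.* We bound the cost $T+\lambda_1U+\lambda_2W$ for all $\lambda_1,\lambda_2>0$.

**Combs.** Start with the empty block, and repeatedly join an empty block on the left. Each join increases the size by a number in $(1,2)$, and the $j$th step added has weight at most $2/j$. So for every $A\ge1$, some such *comb* has size in $[A,A+2]$ and cost at most
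$$A+2\lambda_1(1+\log A)+7\lambda_2.\tag{20}$$

**A potential.** Let $\iota=0.18$, and define
$$M(A,\lambda_1)=\max\Big\{\lambda_1,\ \sup_{\tilde x\ge x_0}\lambda_1^{p(\tilde x)-q(\tilde x)}A^{q(\tilde x)}\Big\},\qquad P(A,\lambda_1,\lambda_2)=A^\delta\big(M+\Gamma M^{1-\iota}\lambda_2^\iota+\lambda_2\big).$$
For $A\ge1$, we have $M\ge\max\{1,\lambda_1\}$.

We claim that there are constants $\Gamma,A_0,\alpha_0,\epsilon>0$ with the following property. If $A\ge A_0$ and $\lambda_1\le A^{1-\delta}$, then some $\alpha\in[\alpha_0,\sqrt2-1]$, with $\beta=\frac{1-\alpha}{1+\alpha}$, satisfies
$$P(\alpha A,\alpha\lambda_1,\alpha^2\lambda_2)+P(\beta A,\lambda_1,\lambda_2)\le(1-\epsilon)P(A,\lambda_1,\lambda_2).\tag{21}$$
We consider two splits. For each, we bound the factors by which the three terms of $P$ are multiplied when summed over the two children. Every such factor is at most 2.

*The tangent split.* Let $\zeta=\log\lambda_1/\log A\le1-\delta$. Take $\alpha=e^{-x(\zeta)}$, with $x(\zeta)$ from Lemma 3.1(c), and let $p,q,w$ be the values at $x(\zeta)$. This $\alpha$ lies in a compact subset of $(0,\sqrt2-1]$ that depends only on $\delta$.

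For large $A$, the children's values of $\zeta$ differ from $\zeta$ by $O(1/\log A)$ if $\zeta\ge0$, and they are negative if $\zeta<0$. Evaluate $M$ at each child's own maximizer. Uniform continuity of $x(\cdot)$ on $(-\infty,1-\delta/2]$ then gives
$$M(\alpha A,\alpha\lambda_1)\le\alpha^{p+o(1)}M,\qquad M(\beta A,\lambda_1)\le\beta^{q+o(1)}M,$$
uniformly as $A\to\infty$. Here $\alpha^p=w\ge\alpha$, $\beta^q=1-w$ and $\alpha\le\beta$. So the first two factors are at most
$$\beta^\delta+o(1)\qquad\text{and}\qquad\beta^\delta\big(w^{1-\iota}\alpha^{2\iota}+(1-w)^{1-\iota}\big)+o(1).$$

The expression in parentheses is at most 1. Indeed, $\alpha(1-w/2)\le\alpha(1-\alpha/2)<0.33<(1-\iota)^{1/\iota}$, so Jensen's inequality gives
$$1-(1-w)^{1-\iota}=(1-\iota)\int_0^w(1-t)^{-\iota}dt\ge(1-\iota)w(1-w/2)^{-\iota}\ge w\alpha^\iota\ge w^{1-\iota}\alpha^{2\iota}.$$
Thus, for large $A$, the first and second factors are at most $1-2\epsilon$ for some fixed $\epsilon>0$.

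*The thin split.* Take a small constant $\alpha$. We always have $M(\alpha A,\alpha\lambda_1)\le\alpha^rM$ and $M(\beta A,\lambda_1)\le M$. So the second and third factors are at most
$$\alpha^{r(1-\iota)+2\iota}+\beta^\delta\qquad\text{and}\qquad\alpha^2+\beta^\delta .$$
Now $r(1-\iota)+2\iota>1$ and $\beta^\delta=1-2\delta\alpha+O(\alpha^2)$. For a sufficiently small $\alpha$, both factors are therefore at most $1-2\epsilon$, after decreasing $\epsilon$ if necessary.

Use the tangent split if $\lambda_2\le M$, and the thin split otherwise. The only term that may fail to contract is $A^\delta\min\{M,\lambda_2\}$, which is at most $P/\Gamma$. Taking $\Gamma=2/\epsilon$ proves (21).

**The recursion.** For $A\ge8/\epsilon$, let $V(A,\lambda_1,\lambda_2)$ be the least cost of a block with size in $[A,(1+\epsilon/4)A]$. A comb is always eligible.

The size of a join is increasing and homogeneous in $(A_1,A_2)$, and it equals $A$ at $(\alpha A,\beta A)$. The middle step has weight at most 2. Hence, when $\alpha A\ge8/\epsilon$,
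$$V(A,\lambda_1,\lambda_2)\le(1+\epsilon/4)^2V(\alpha A,\alpha\lambda_1,\alpha^2\lambda_2)+V(\beta A,\lambda_1,\lambda_2)+1+2\lambda_1+4\lambda_2 .$$

Enlarge $A_0$ so that $\alpha_0A_0\ge8/\epsilon$. By (20), there is $C\ge8/\epsilon$ such that $V\le CP$ whenever $A\le A_0$ or $\lambda_1\ge A^{1-\delta}$. In all other cases, the split shrinks $A$ by a factor bounded away from 1. Induction and (21) then give
$$V\le C(1+\epsilon/4)^2(1-\epsilon)P+4P\le CP .$$

Finally, take $A=H$, $\lambda_1=H^z$ and $\lambda_2=H^\tau$. By Lemma 3.1(c), $M=H^\tau$. Hence $T+H^zU+H^\tau W=O(H^{\tau+\delta})$. ∎

*Proof of Theorem 3.2.* Rescale so that $L=1$. Apply Proposition A.1 with $H=\kappa^m$ and with a small $\delta'$ in place of $\delta$. Let $A\in[H,2H]$ be the size of the block. Put
$$b_t=\big\lceil Q\min\{Ua_t,W\}\big\rceil,\qquad Q=6b_{\rm c}H(1+\log\kappa).$$
Then $a_t^2/b_t\le(a_t/U+a_t^2/W)/Q$, so $\sum_ta_t^2/b_t\le2/Q$.

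Run $k=\lceil\kappa/H\rceil$ copies of the block. Between consecutive copies, insert one step with learning rate 1 and batch size $\lceil Q\rceil$. Since $b_{\rm c}\ge1$ and $\nu(\tau)=2(\tau-z)$, the whole scheduler has
$$T=O(\kappa H^{\tau-1+\delta'}),\qquad B=O(b_{\rm c}H^{1+\delta'}\log\kappa),\qquad N=O(N_\star H^{\nu(\tau)+2\delta'}\log\kappa).$$
For small $\delta'$ and large $\kappa$, these are the asserted bounds.

It remains to check (F), for which we use the suffix-averaging argument of Shamir and Zhang (2013). Let $\omega_j$ be the endpoint of copy $j$, and set $\omega_0^+:=\theta_0$. Each separating step lands at $\omega_{j-1}^+$ plus centered noise of second moment at most $\sigma^2/Q$. By (7), any $\bar\theta$ determined by the end of copy $j-1$ satisfies
$$\mathbb E\,\mathcal L_A(\omega_j,\bar\theta)\le\mathbb E\|\omega_{j-1}^+-\bar\theta^+\|^2+2A\Sigma,\qquad\Sigma:=\frac{3A\sigma^2}{2Q}.\tag{22}$$

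Put $e_j=\mathbb E\phi(\omega_j)-f^\star$ for $j<k$, and $e_k=\mathbb Ef(\omega_k)-f^\star$. We may use $f$ at $j=k$ because $2Af\le2A\phi+A^2\|\nabla f\|^2$. Let $\bar e_j$ be the average of the last $j$ of these numbers.

Summing (22) over all copies with $\bar\theta=\theta^\star$ gives $\bar e_k\le R^2/(2Ak)+\Sigma$. For $j<k$, summing it over the last $j$ copies with $\bar\theta=\omega_{k-j}$ gives $\bar e_j-e_{k-j}\le\Sigma$. This is the same as $\bar e_j-\bar e_{j+1}\le\Sigma/(j+1)$. Therefore
$$\mathbb Ef(\omega_k)-f^\star=\bar e_1\le\frac{R^2}{2Ak}+\Sigma(1+\log k)\le\frac{R^2}\kappa,$$
which is (F).

For $m=1$, use instead a single block with $H=2\kappa$ and $Q=8N_\star$. The resource bounds still hold. Since $A\in[2\kappa,4\kappa]$, Lemma 2.1 gives
$$\mathbb E\|\nabla f(\theta_T)\|^2\le\frac{R^2}{2\kappa^2},\qquad\mathbb E[f(\theta_T)-f^\star]\le\frac{3R^2}{4\kappa}.$$
So this scheduler meets both (F) and (G). ∎
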